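# Superconvergence Uniform in the Regularization Parameter for a Parameter Estimation Problem of Bilinear Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares estimation of a nonnegative reaction coefficient in an elliptic equation on a convex polygon, with an $L^2$ penalty of weight $\alpha$. Linear elements of size $h$ are used for the state and co-state, and constant elements of size $h_U$ for the coefficient. Suppose that $\alpha$ is small and that the observation lies within a small multiple of $\sqrt\alpha$ of an attainable state. We prove that the state and co-state errors of global minimizers are $O(h^2+h_U^2)$ uniformly in $\alpha$. For $h^2+h_U^2\le\sqrt\alpha$, the post-processed control has error $O(\alpha^{-1/2}(h^2+h_U^2))$, and this is sharp. The true coefficient need only belong to $L^2$. No second-order condition, source condition or condition on the active set is assumed. For nonnegative source and observation, we also obtain second order for every fixed $\alpha>0$ and every solution of the discrete optimality system.

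*Key words:* Bilinear control, Parameter estimation, Superconvergence, Post-processing, Tikhonov regularization.

## 1. Introduction

Piecewise constant controls converge only with first order in general. Meyer and Rösch [16] discovered, for a linear state equation, that second order is recovered by inserting the discrete co-state into the projection formula. Yang, Chang and Liu [21] proved a result of this kind for the bilinear problem

$$\min_{v\ge0}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|v\|_{L^2}^2,\qquad -\operatorname{div}(A\nabla y)+vy=f,\quad y|_{\partial\Omega}=0 .$$

For the post-processed control $\hat u_h=\max\{0,y_hp_h/\alpha\}$, their Theorems 6.1 and 6.3 give

$$\|y-y_h\|_{L^2}+\|p-p_h\|_{L^2}+\|u-\hat u_h\|_{L^2}\le C(h^2+h_U^2).\tag{1.1}$$

The proof uses local strong monotonicity of the reduced gradient, Lipschitz continuity of $y$ and $p$, and an $O(h_U)$ bound for the area of the elements cut by the free boundary. The constant depends on $\alpha$ in an unspecified way. Later error estimates for bilinear problems [4, 13, 17, 20] also concern a fixed $\alpha$ and rest on second-order sufficient conditions.

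In parameter estimation, however, $\alpha$ tends to zero with the noise level, and then (1.1) gives no information. The dependence on $\alpha$ has been studied for linear state equations, see [8, 10, 14]. For nonlinear problems, regularization theory [7, 15] bounds the distance to the true coefficient under source conditions. The estimates in [5, 12] do so for an $H^1$ penalty, under smoothness and positivity assumptions. We know of no earlier version of (1.1) that is uniform in $\alpha$.

Here we prove

$$\|y-y_h\|_{L^2}+\|p-p_h\|_{L^2}+\sqrt\alpha\,\|u-\hat u_h\|_{L^2}\le C(h^2+h_U^2)\tag{1.2}$$

with $C$ independent of $\alpha$, for the unchanged method of [21]. Theorem 5.1 gives (1.2) for continuous and discrete stationary points of cost $O(\alpha)$, when either the residuals are small compared with $\sqrt\alpha$ or the data are nonnegative. None of the three hypotheses listed after (1.1) is needed.

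Theorem 6.1 applies this to global minimizers in parameter estimation, for any source $f\in L^2$ and any true coefficient $0\le u^\dagger\in L^2$. It requires that $\alpha$ and $\|y_d-y(u^\dagger)\|_{L^2}/\sqrt\alpha$ be small, which is the usual regime for convergence of Tikhonov regularization. The control estimate also requires $h^2+h_U^2\le\sqrt\alpha$. Theorem 6.2 gives (1.1) for all $f,y_d\ge0$ without further hypotheses. We make no claim for sign-changing data with a large residual.

The main difficulty is that the energy identity does not control the co-state error where the constraint is active. Estimating that error from the co-state equation costs a factor $\alpha^{-1/2}$. We avoid this loss by a one-sided estimate for the projection formula, in which the uncontrolled part is absorbed by a complementarity term. Its proof is a Calderón–Zygmund stopping time argument [19] over the scales between the mesh size and $\alpha^{1/4}$.

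Sections 2 and 3 introduce the problem and its discretization. Section 4 treats the projection formula, and Section 5 proves (1.2). Section 6 contains the applications and shows that the weight $\sqrt\alpha$ is sharp.

## 2. Optimal Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon. Let $A\in W^{1,\infty}(\Omega)^{2\times2}$ be symmetric and uniformly positive definite, and let $f,y_d\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\|\cdot\|_m$ for the norm of $H^m$, and $t^\pm=\max\{0,\pm t\}$. Set

$$L=-\operatorname{div}(A\nabla\,\cdot),\qquad a(\phi,\psi)=(A\nabla\phi,\nabla\psi),\qquad K=\{v\in L^2(\Omega):v\ge0\},$$

$$V=H_0^1(\Omega),\qquad W=V\cap H^2(\Omega),\qquad W_0=\{z\in H^2(\mathbb R^2):z=0\text{ outside }\Omega\}.$$

For $v\in K$ and $g\in L^2(\Omega)$, let $G_vg\in V$ be the weak solution of $L\phi+v\phi=g$. By the weak maximum principle, $0\le G_vg\le G_0g$ if $g\ge0$. Moreover $G_0:L^2(\Omega)\to W$ is bounded [9, Theorem 3.2.1.2]. Hence

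$$\|G_vg\|_{L^\infty}\le c_\infty\|g\|,\qquad \|G_vg\|_2\le C(1+\|v\|)\|g\|,\tag{2.1}$$

where $c_\infty$ is the norm of $G_0:L^2\to L^\infty$.

The space $H^2(\Omega)$ is an algebra. If $\phi,\psi\in W$, both $\phi\psi$ and its gradient have zero trace. After extension by zero we therefore have

$$\phi\psi\in W_0,\qquad\|\phi\psi\|_2\le C\|\phi\|_2\|\psi\|_2 .\tag{2.2}$$

With $y(v)=G_vf$, the control problem OCP is to minimize

$$J(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\alpha2\|v\|^2$$

over $K$. A global minimizer exists, and every local minimizer satisfies the optimality system [21, Section 2]

$$y=G_uf,\qquad p=G_u(y-y_d),\qquad \alpha u=(yp)^+ .\tag{2.3}$$

Let $\|g\|_{-2}=\sup\{(g,z):z\in W_0,\ \|D^2z\|\le1\}$. For $v,w\in K$, the difference $e=y(v)-y(w)$ satisfies $\|e\|^2=(w-v,\,y(v)G_we)$. Thus (2.1) and (2.2) give

$$\|y(v)-y(w)\|\le C\|v-w\|_{-2},\tag{2.4}$$

where $C$ depends on $f,v,w$ only through bounds for their $L^2$ norms.

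## 3. Finite Element Approximation

Let $T^h$ be a shape regular triangulation of $\Omega$ with maximal diameter $h$, and let $V^h\subset V$ be its space of continuous piecewise linear functions. Let $T_U^h$ be any partition of $\Omega$ into convex polygons with maximal diameter $h_U$. It need not be shape regular or related to $T^h$. Denote by $\pi_h$ the elementwise average on $T_U^h$, and by $K^h$ the cone of nonnegative piecewise constants. Throughout,

$$H=h^2+h_U^2 .$$

Constants may depend on $\Omega$, $A$ and the shape regularity of $T^h$ without further mention.

Let $G_v^hg\in V^h$ be the Galerkin approximation of $G_vg$. The discrete problem OCP$^h$ is to minimize

$$J_h(v_h)=\tfrac12\|G^h_{v_h}f-y_d\|^2+\tfrac\alpha2\|v_h\|^2$$

over $K^h$. It has a global minimizer, and its optimality system is [21, Section 3]

$$y_h=G^h_{u_h}f,\qquad p_h=G^h_{u_h}(y_h-y_d),\qquad\alpha u_h=(\pi_h(y_hp_h))^+ .\tag{3.1}$$

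The post-processed control is $\hat u_h=\alpha^{-1}(y_hp_h)^+$.

Coercivity gives $\|G_vg\|_1+\|G^h_vg\|_1\le C\|g\|$ uniformly in $v\in K$. By (2.1), Céa's lemma and the Aubin–Nitsche argument [6],

$$\|G_vg-G_v^hg\|+h\|G_vg-G^h_vg\|_1\le Ch^2\|g\|,\tag{3.2}$$

where $C$ depends on $v\in K$ only through a bound for $\|v\|$.

## 4. A Priori Estimates for the Projection Formula

This section compares $z^+$ with $(\pi_hz)^+$. All its constants are absolute. We extend functions on $\Omega$ by zero, and complete $T_U^h$ to a locally finite partition of $\mathbb R^2$ into convex elements $\tau$ of diameter at most $h_U$. Fix $\eta\ge h_U$ and put

$$\sigma_0=z^+-(\pi_hz)^+,\qquad T_\tau(z,\phi)=\Big|\int_\tau\sigma_0\phi\Big| .$$

Since $\tau$ is convex, $\|\phi-\pi_h\phi\|_{L^2(\tau)}\le\eta\|\nabla\phi\|_{L^2(\tau)}$ by [18].

### 4.1. Estimates on one scale

**Lemma 4.1.** *Let $z\in H^2(\mathbb R^2)$ and $\phi\in H^1(\mathbb R^2)$ have compact support, and let $(s,s')$ be $(2,2)$ or $(1,\infty)$. Then*

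$$\sum_\tau T_\tau(z,\phi)\le C\eta^2\big(\|\nabla z\|\|\nabla\phi\|+\|D^2z\|_{L^s}\|\phi\|_{L^{s'}}\big).$$

*Proof.* Write $\sigma_0=(z^+-\pi_hz^+)+g$, where

$$g=\pi_h(z^+)-(\pi_hz)^+=\min\{\pi_h(z^+),\pi_h(z^-)\}.$$

The first part has mean zero on each element, so it contributes at most $\eta^2\|\nabla z\|\|\nabla\phi\|$. It remains to bound $(g,\psi)$ with $\psi=|\phi|$. Since $0\le g\le\pi_h|z-\pi_hz|$, we have $\|g\|\le\eta\|\nabla z\|$.

Let $S_t$ denote averaging over discs of radius $t$, and let $S=S_{2\eta}$. An element meeting the disc $B(x,\eta)$ lies in $B(x,2\eta)$. Consequently

$$S_\eta g\le4\min\{S(z^+),S(z^-)\}=4\big(S(z^+)-(Sz)^+\big)\le4\big(S(z^+)-z^+\big)+4|z-Sz| .$$

As $S_\eta$ is self-adjoint,

$$(g,\psi)\le\|g\|\|\psi-S_\eta\psi\|+4(S(z^+)-z^+,\psi)+4\|z-Sz\|_{L^s}\|\phi\|_{L^{s'}} .$$

The Fourier symbol of $I-S_t$ is bounded by $C\min\{t|\xi|,t^2|\xi|^2\}$. Hence the first two terms are at most $C\eta^2\|\nabla z\|\|\nabla\phi\|$. Taylor's formula gives $\|z-Sz\|_{L^s}\le C\eta^2\|D^2z\|_{L^s}$. □

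For a closed square $Q$ of side $t$, let $jQ$ be the concentric square of side $jt$. Define the scale invariant norm

$$[\phi]_Q=\|\phi\|_{L^\infty(7Q)}+\|\nabla\phi\|_{L^2(7Q)}+\|D^2\phi\|_{L^1(7Q)} .$$

**Lemma 4.2.** *Let $\phi\in H^2(7Q)$ and $m=\|D^2\phi\|_{L^1(7Q)}$.*

*(a) There is an affine function $P$ with $[\phi-P]_Q\le c_0m$, where $c_0\ge1$ is absolute.*

*(b) If $E\subset7Q$ and $|E|\ge t^2/2$, then $[\phi]_Q\le C(t^{-2}\|\phi\|_{L^1(E)}+m)$.*

*(c) If $\phi$ is positive somewhere in $2Q$, then $[\phi]_Q\le C(t^{-2}\|\phi^+\|_{L^1(3Q)}+m)$.*

*Proof.* Part (a) follows from Poincaré's inequality, scaling, and the embedding $W^{2,1}\subset L^\infty\cap H^1$ on a square [1, Theorem 4.12].

For (b), let $M=\|P\|_{L^\infty(7Q)}$, which we may assume positive. If the set $\{x\in7Q:|P(x)|\le M/1600\}$ is nonempty, then $|\nabla P|\ge M/(20t)$. The set then lies in a strip of width $t/40$, so its area is at most $t^2/4$. Hence $[P]_Q\le CM\le Ct^{-2}\|P\|_{L^1(E)}$, and (b) follows from (a).

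For (c), let $x_1\in2Q$ with $\phi(x_1)>0$, and take $E=B(x_1,t/2)\subset3Q$. The mean of $P$ over $E$ is $P(x_1)$, so the mean of $\phi$ is at least $-2c_0m$. Therefore $\int_E|\phi|\le2\int_E\phi^++2c_0m|E|$. Now apply (b). □

### 4.2. A one-sided estimate across scales

**Theorem 4.1.** *Let $z\in W_0$, $\zeta\in L^2(\Omega)$ and $\ell\ge2\eta$. Put*

$$w=(\pi_h(z+\zeta))^+,\qquad\sigma=z^+-w,\qquad N=\|D^2z\|+\ell^{-2}\|z^+\|+\eta^{-2}\|\zeta\| .$$

*Then*

$$\|\sigma\|\le C\eta\ell N,\tag{4.1}$$

$$|(\sigma,\phi)|\le C\eta^2N\,(\|\phi\|+\ell\|\nabla\phi\|)\qquad\forall\phi\in V.\tag{4.2}$$

*Moreover, there is an absolute constant $\Lambda\ge2$ with the following property. Suppose that $\ell\ge\Lambda\eta$, and that $r\in W_0$ has the form $r=r_0+\lambda-z^-$ with $r_0,\lambda\in L^2(\Omega)$ and $\lambda\ge0$. Then*

$$(\sigma,r)\le(z^+,\lambda)+C\eta^2N\big(\|r_0\|+\ell^2\|D^2r\|+\eta^2N\big).\tag{4.3}$$

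It is essential that no norm of $\lambda$ occurs in (4.3), and that $(z^+,\lambda)$ has coefficient one.

*Proof.* Note that $|\sigma-\sigma_0|\le|\pi_h\zeta|$. If $Q$ has side $t\ge2\eta$, the elements meeting $Q$ lie in $2Q$. On these elements $\sigma_0=0$ unless $z$ is positive somewhere in $2Q$. Let $\chi_Q$ be a smooth cut-off function, equal to one on $2Q$ and supported in $3Q$, with $|D^j\chi_Q|\le Ct^{-j}$ for $j\le2$.

**Step 1: proof of (4.1) and (4.2).** Tile the plane by squares of side $\ell$, and put

$$N_Q=\|D^2z\|_{L^2(7Q)}+\ell^{-2}\|z^+\|_{L^2(7Q)} .$$

If $z$ is positive somewhere in $2Q$, Lemma 4.2(c) gives $[z]_Q\le C\ell N_Q$. Hence

$$\|\nabla(\chi_Qz)\|\le C\ell N_Q,\qquad\|D^2(\chi_Qz)\|\le CN_Q .$$

Poincaré's inequality, and Lemma 4.1 with $s=2$ applied to $\chi_Qz$ and $\chi_Q\phi$, now give

$$\|\sigma_0\|_{L^2(Q)}\le C\eta\ell N_Q,\qquad\sum_{\tau\cap Q\ne\emptyset}T_\tau(z,\phi)\le C\eta^2N_Q\big(\|\phi\|_{L^2(3Q)}+\ell\|\nabla\phi\|_{L^2(3Q)}\big).$$

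For the other squares both left-hand sides vanish. The squares $7Q$ have bounded overlap, and $\|\zeta\|\le\eta^2N$. Summation proves (4.1) and (4.2).

**Step 2: selection of squares.** Subdivide this tiling dyadically, keeping all squares of side $t=2^{-j}\ell\ge\Lambda\eta$, $j\ge0$. The constants in Steps 2 and 3 do not depend on $\Lambda$. Put

$$b=|D^2z|+\eta^{-2}|\zeta|,\qquad m_Q=\int_{7Q}b,\qquad s_Q=\max_{3Q}z^+ .$$

Call $Q$ *regular* if $s_Q>4c_0m_Q$. Let $\mathcal Q$ be the family of maximal regular squares. Their interiors are disjoint.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$ [19, Chapter I]. Set

$$n_1=\mathcal M(b+\ell^{-2}z^+),\qquad n_2=\mathcal M(|r_0|+\ell^2|D^2r|),\qquad\omega=\min\{z^+,w\}.$$

We claim that for each $Q\in\mathcal Q$ of side $t$ there is a set $E_Q\subset7Q$ with

$$|E_Q|\ge t^2/2,\qquad\omega\ge s_Q/4\ \text{ on }E_Q,\qquad s_Q\le Ct^2\inf_Qn_1 .\tag{4.4}$$

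Choose $x_0\in3Q$ with $z(x_0)=s_Q$. The affine function of Lemma 4.2(a) satisfies $|z-P|\le s_Q/4$ on $7Q$. Take a unit vector $\nu$ with $\nabla P=|\nabla P|\nu$. On the disc $B(x_0+t\nu,t)\subset7Q$ we have $P\ge P(x_0)\ge3s_Q/4$, and hence $z\ge s_Q/2$.

Every element meeting $B=B(x_0+t\nu,t/2)$ lies in this larger disc. Thus $\pi_hz\ge s_Q/2$ on $B$, and

$$\int_B|\pi_h\zeta|\le\eta^2m_Q\le\eta^2s_Q/4 .$$

The set $E_Q=\{x\in B:|\pi_h\zeta|\le s_Q/4\}$ therefore has area at least $\pi t^2/4-\eta^2\ge t^2/2$, and $\omega\ge s_Q/4$ on it.

If $t=\ell$, the last assertion of (4.4) follows from $s_Q\le8\ell^{-2}\int_{E_Q}z^+$. If $t<\ell$, the parent $Q'$ of $Q$ is not regular, so

$$s_Q\le s_{Q'}\le4c_0m_{Q'}\le Ct^2\inf_Qn_1 .$$

This proves (4.4).

**Step 3: elements meeting a selected square.** For $Q\in\mathcal Q$ we have

$$I_Q:=\sum_{\tau\cap Q\ne\emptyset}\Big|\int_\tau\sigma r\Big|\le C\eta^2s_Q[r]_Q .\tag{4.5}$$

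Indeed, $\sigma-\sigma_0$ contributes at most $[r]_Q\int_{2Q}|\zeta|\le\eta^2s_Q[r]_Q$. If $\sigma_0$ contributes at all, then $[z]_Q\le Cs_Q$ by Lemma 4.2(c). Lemma 4.1 with $s=1$, applied to $\chi_Qz$ and $\chi_Qr$, bounds its contribution by $C\eta^2[z]_Q[r]_Q$.

On $E_Q$ we have $z^-=0$ and $\lambda\le4\omega\lambda/s_Q$. Since $t\le\ell$, Lemma 4.2(b) yields

$$[r]_Q\le C\inf_Qn_2+\frac{C}{t^2s_Q}\int_{7Q}\omega\lambda .$$

Together with (4.4) and (4.5), this gives

$$I_Q\le C\eta^2\int_Qn_1n_2+C\frac{\eta^2}{t^2}\int_{7Q}\omega\lambda .$$

For each fixed $t$ the squares $7Q$ have bounded overlap. The sum of $\eta^2/t^2$ over the admissible side lengths is at most $2\Lambda^{-2}$. We can therefore fix an absolute $\Lambda\ge2$ such that

$$\sum_{Q\in\mathcal Q}I_Q\le C\eta^2N\big(\|r_0\|+\ell^2\|D^2r\|\big)+(\omega,\lambda).\tag{4.6}$$

**Step 4: the remaining elements.** Let $F$ be the union of the elements meeting no square of $\mathcal Q$. A point $x\in F$ lies in a square $Q$ of the smallest admissible side, which is less than $2\Lambda\eta$. This square is not regular, so

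$$z^+(x)\le4c_0m_Q\le C\eta^2n_1(x).$$

Since $F$ is a union of elements and $0\le w\le\pi_h(z^+)+|\pi_h\zeta|$, it follows that

$$\|z^+\|_{L^2(F)}+\|w\|_{L^2(F)}\le C\eta^2N .$$

On each element $\int_\tau w(z+\zeta)\ge0$, that is, $\int_\tau wz^-\le\int_\tau w(z^++\zeta)$. From the identity $\sigma r=\sigma r_0+(z^+-w)\lambda+wz^-$ we obtain

$$\int_F\sigma r\le C\eta^2N\big(\|r_0\|+\eta^2N\big)+\int_F(z^+-w)\lambda .$$

Add this to (4.6). Since $\omega+\mathbf 1_F(z^+-w)\le z^+$ and $\lambda\ge0$, we arrive at (4.3). □

**Corollary 4.1.** *For $z\in W_0$ and $0<\gamma\le1$,*

$$\|z^+\|\le(1+\gamma)\|(\pi_hz)^+\|+C\gamma^{-1}h_U^2\|D^2z\| .\tag{4.7}$$

*Proof.* Let $C_1\ge1$ be the constant in (4.1). Take $\zeta=0$, $\eta=h_U$ and $\ell=2C_1h_U/\gamma$. Then

$$\|z^+\|\le\|(\pi_hz)^+\|+\tfrac\gamma2\|z^+\|+2C_1^2\gamma^{-1}h_U^2\|D^2z\|.$$

It remains to note that $(1-\gamma/2)^{-1}\le1+\gamma$. □

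## 5. Superconvergence Analysis

We now state the uniform estimate. The solutions in it need not be minimizers, and the meshes need not be fine.

**Theorem 5.1.** *Let $(y,p,u)$ and $(y_h,p_h,u_h)$ solve (2.3) and (3.1), respectively. Suppose that, for some $R\ge1$,*

$$\|f\|\le R,\qquad0<\alpha\le R,\qquad J(u)\le R\alpha,\qquad J_h(u_h)\le R\alpha .\tag{5.1}$$

*Assume one of the following conditions:*

*(A) $\ c_\infty(\|y-y_d\|+\|y_h-y_d\|)\le\sqrt\alpha$;*

*(B) $\ f\ge0$ and $y_d\ge0$.*

*Then*

$$\|y-y_h\|+\|p-p_h\|+\sqrt\alpha\,\|u-\hat u_h\|\le C(h^2+h_U^2),\tag{5.2}$$

*where $C$ depends only on $R$, $\Omega$, $A$ and the shape regularity of $T^h$.*

The proof is prepared by three lemmas. Throughout this section (5.1) is assumed, and constants have the dependence just stated. Put $\varepsilon=\sqrt\alpha$ and

$$q=p/\varepsilon,\qquad\tilde y=G_{u_h}f,\qquad\tilde q=\varepsilon^{-1}G_{u_h}(y_h-y_d),\qquad z=\tilde y\tilde q,\qquad\zeta=\varepsilon^{-1}y_hp_h-z .$$

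The three controls are then given by

$$\varepsilon u=(yq)^+,\qquad\varepsilon u_h=(\pi_h(z+\zeta))^+,\qquad\varepsilon\hat u_h=(z+\zeta)^+ .$$

We also write

$$e=\tilde y-y,\qquad d=z^+-(yq)^+,\qquad\sigma=z^+-\varepsilon u_h,\qquad\mathcal E^2=\|e\|^2+\|d\|^2 .$$

Thus $\varepsilon(u_h-u)=d-\sigma$. The state and co-state equations give

$$Le+ue=-(u_h-u)\tilde y,\qquad Le+u_he=-(u_h-u)y,\tag{5.3}$$

$$\varepsilon Lq=y-y_d-(yq)^+q,\qquad\varepsilon L\tilde q=y_h-y_d-z^+\tilde q+\sigma\tilde q .\tag{5.4}$$

**Lemma 5.1.** *The functions $y,q,\tilde y,\tilde q,z$ have $H^2$ norms at most $C$, and*

$$\|y_h-\tilde y\|+\|p_h/\varepsilon-\tilde q\|+\|\zeta\|\le Ch^2,\qquad\|z^+\|\le C(\varepsilon+H).\tag{5.5}$$

*The left-hand side of (5.2) is at most $C(\varepsilon+H)$. Neither (A) nor (B) is needed for these assertions.*

*Proof.* By (5.1), we have $\|u\|+\|u_h\|\le C$ and $\|y-y_d\|+\|y_h-y_d\|\le C\varepsilon$. The $H^2$ bounds follow from (2.1) and (2.2), which also give $z\in W_0$.

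The functions $y_h$ and $p_h/\varepsilon$ are the Galerkin approximations of $\tilde y$ and $\tilde q$. By (3.2), their errors are $O(h^2)$ in $L^2$ and $O(h)$ in $L^4$. Expanding the product gives $\|\zeta\|\le Ch^2$. Since $\|(\pi_hz)^+\|\le\varepsilon\|u_h\|+\|\zeta\|$, the bound for $z^+$ follows from (4.7).

Finally, $\|y-y_h\|$, $\|p\|$, $\|p_h\|$ and $\varepsilon\|u\|$ are at most $C\varepsilon$, while $\varepsilon\|\hat u_h\|\le\|z^+\|+\|\zeta\|$. □

It therefore suffices to prove (5.2) when

$$H\le\kappa\varepsilon,\tag{5.6}$$

where the constant $\kappa\le\Lambda^{-2}$ is fixed in the next lemma. Under (5.6), Theorem 4.1 applies with $\eta=\sqrt H$ and $\ell=\sqrt\varepsilon$. By (5.5) we have $N\le C$, independently of $\kappa$. With $\|\phi\|_*=\|\phi\|+\sqrt\varepsilon\|\nabla\phi\|$, we obtain in particular

$$\|\sigma\|\le C\sqrt{H\varepsilon},\qquad|(\sigma,m\phi)|\le CH\|m\|_2\|\phi\|_*\quad\forall m\in H^2(\Omega),\ \phi\in V.\tag{5.7}$$

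Here we used $\|m\phi\|_*\le C\|m\|_2\|\phi\|_*$, which follows from $\|\phi\nabla m\|\le\|\phi\|_{L^4}\|\nabla m\|_{L^4}\le C\|\nabla\phi\|\|m\|_2$.

**Lemma 5.2.** *Assume (B), and (5.6) with a sufficiently small constant $\kappa$. Then*

$$(u_h-u,e)\le0,\qquad q\le1,\qquad\tilde q\le2 .$$

*Proof.* We have $y,\tilde y\ge0$. For the first inequality we test with functions of a quotient, in the spirit of [3]. For $s>0$, let $\rho=(\tilde y+s)/(y+s)$. Then $1-1/\rho$ and $\log\rho$ belong to $V$, and

$$a(\tilde y,1-1/\rho)-a(y,\log\rho)=\int_\Omega(y+s)\rho^{-2}A\nabla\rho\cdot\nabla\rho\ge0 .$$

Insert the state equations, and use $f\ge0$ and $1-1/\rho\le\log\rho\le\rho-1$. This gives

$$0\le(uy,\rho-1)-(u_h\tilde y,1-1/\rho)=\int_\Omega\Big(\frac{uy}{y+s}-\frac{u_h\tilde y}{\tilde y+s}\Big)e .$$

Let $s\to0$. Since $e\ge0$ where $y=0$, and $e\le0$ where $\tilde y=0$, the limit is at most $(u-u_h,e)$.

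Next, testing the first equation of (5.4) with $\phi=(q-1)^+$ gives

$$\varepsilon a(\phi,\phi)=(y(1-q^2)-y_d,\phi)\le0 .$$

Hence $q\le1$.

Finally, put $\psi=\varepsilon^{-1}G_0|y_h-\tilde y+\sigma\tilde q|$. By (2.1) and (5.5)–(5.7), we have $0\le\psi\le C\sqrt\kappa$. Choose $\kappa$ so that $\psi\le1$. For $\phi=(\tilde q-\psi-1)^+$, the second equation of (5.4) gives

$$\varepsilon a(\phi,\phi)\le(\tilde y(1-\tilde q^2)-y_d,\phi)\le0 .$$

Thus $\tilde q\le1+\psi\le2$. □

To treat both cases together, define

$$\begin{aligned}
&\text{in case (A):}&&\beta=0,&&\theta=-q-\tilde q,&&\lambda=(yq)^-,&&\mu=z^-;\\
&\text{in case (B):}&&\beta=\tfrac32,&&\theta=\tfrac32-q^+-\tilde q^+,&&\lambda=\tilde yq^-,&&\mu=y\tilde q^- .
\end{aligned}$$

In either case let $r=y\tilde q-\tilde yq+\beta e$.

**Lemma 5.3.** *Assume (5.6), and (A) or (B). Then $\lambda\ge0$, $\|r-\lambda+z^-\|\le C\mathcal E$, and*

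$$\tfrac14\mathcal E^2+(z^+,\lambda)\le(\sigma,r)+Ch^2\mathcal E .\tag{5.8}$$

*Proof.* In case (A) use the identity $y\tilde q-\tilde yq=z-yq-(q+\tilde q)e$. In case (B) use $y\tilde q^+-\tilde yq^+=d-(q^++\tilde q^+)e$. Both lead to

$$r=d+\theta e+\lambda-\mu,\qquad\lambda,\mu\ge0,\qquad(yq)^+\lambda=z^+\mu=0,\qquad|\mu-z^-|\le C|e| .$$

Moreover $|\theta|\le3/2$, by (2.1) in case (A) and by Lemma 5.2 in case (B). This proves the bound for $r-\lambda+z^-$, and also the pointwise inequality

$$e^2+dr\ge e^2+d^2-\tfrac32|de|+z^+\lambda\ge\tfrac14(e^2+d^2)+z^+\lambda .\tag{5.9}$$

Testing the equations (5.3) with $\varepsilon q$ and $\varepsilon\tilde q$, respectively, gives

$$(y-y_d,e)=-\varepsilon(u_h-u,\tilde yq),\qquad(y_h-y_d,e)=-\varepsilon(u_h-u,y\tilde q).$$

Subtract these identities and add the inequality $\beta\varepsilon(u_h-u,e)\le0$. The result is

$$\|e\|^2+(d-\sigma,r)\le(\tilde y-y_h,e)\le Ch^2\mathcal E .$$

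Together with (5.9), this is (5.8). □

*Proof of Theorem 5.1.* We may assume (5.6). Test the first equation of (5.3) with $\varepsilon e$. By (5.7),

$$\varepsilon a(e,e)\le(\sigma-d,\tilde ye)\le C(\mathcal E+H)\|e\|_* .$$

Since $\|e\|\le\mathcal E$, it follows that

$$\|e\|_*\le C(\mathcal E+H).\tag{5.10}$$

Now consider $k=\tilde q-q$. With $q_*=q\mathbf 1_{\{yq>0\}}$ and $\tilde q_*=\tilde q\mathbf 1_{\{z>0\}}$, we have $d=\tilde y\tilde q_*-yq_*$ and

$$z^+\tilde q-(yq)^+q=\tilde y\tilde q_*^2-yq_*^2=(q_*+\tilde q_*)d-q_*\tilde q_*e .$$

Hence (5.4) and (5.5) give

$$\varepsilon Lk=\sigma\tilde q+g,\qquad\|g\|\le C(\mathcal E+H).$$

We separate the effect of the oscillating term $\sigma\tilde q$. Let $k_2\in W$ solve $\varepsilon Lk_2+k_2=\sigma\tilde q$, and put $k_1=k-k_2$. Testing with $k_2$ and using (5.7) bounds $k_2$. The equation $\varepsilon Lk_1=g+k_2$ and (2.1) then bound $k_1$. We find

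$$\|k_2\|_*\le CH,\qquad\varepsilon\|k_1\|_2\le C(\mathcal E+H).\tag{5.11}$$

Since $r=yk+(\beta-q)e$, we can write $r=r_1+r_2$ with

$$r_1=yk_1,\qquad r_2=yk_2+(\beta-q)e .$$

By (5.7), (5.10) and (5.11),

$$\|r_2\|\le C(\mathcal E+H),\qquad|(\sigma,r_2)|\le CH(\mathcal E+H).$$

By (2.2) and (5.11), $r_1\in W_0$ and $\varepsilon\|D^2r_1\|\le C(\mathcal E+H)$. By Lemma 5.3, $r_1=r_0+\lambda-z^-$ with $\|r_0\|\le C(\mathcal E+H)$. The one-sided estimate (4.3) therefore yields

$$(\sigma,r_1)\le(z^+,\lambda)+CH(\mathcal E+H).$$

Insert the bounds for $(\sigma,r_1)$ and $(\sigma,r_2)$ into (5.8). The term $(z^+,\lambda)$ cancels, leaving $\mathcal E^2\le CH(\mathcal E+H)$. Thus $\mathcal E\le CH$. Finally,

$$\|y-y_h\|\le\|e\|+Ch^2,\qquad\varepsilon\|u-\hat u_h\|\le\|d\|+\|\zeta\|,\qquad\|p-p_h\|\le\varepsilon(\|k_1\|+\|k_2\|+Ch^2).$$

By (5.5), (5.11) and $\varepsilon\le\sqrt R$, each of these is at most $CH$. □

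## 6. Applications and Sharpness

### 6.1. Parameter estimation

In the next result all hypotheses concern the data and the mesh sizes. The source $f$ may change sign.

**Theorem 6.1.** *Let $f\in L^2(\Omega)$ and $u^\dagger\in K$. There are constants $\kappa_0\in(0,1]$ and $C$, depending on $f$ and $u^\dagger$ but not on $\alpha,y_d,h,h_U$, with the following property. If*

$$0<\alpha\le\kappa_0,\qquad\delta:=\|y_d-y(u^\dagger)\|\le\kappa_0\sqrt\alpha,$$

*then any global minimizers $u$ of OCP and $u_h$ of OCP$^h$ satisfy*

$$\|y-y_h\|+\|p-p_h\|\le C(h^2+h_U^2).\tag{6.1}$$

*If in addition $h^2+h_U^2\le\sqrt\alpha$, then*

$$\|u-\hat u_h\|\le C\alpha^{-1/2}(h^2+h_U^2).\tag{6.2}$$

*For $f,y_d\ge0$ one may take $\kappa_0=1$, and $C$ then depends on $f$ and $u^\dagger$ only through bounds for their $L^2$ norms.*

In particular, for $h^2+h_U^2\le\delta$ the discretization adds only $O(\delta/\sqrt\alpha)$ to the reconstruction error. The proof needs a discrete competitor for a coefficient without any smoothness.

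**Lemma 6.1.** *For $v\in K$ and $0<\gamma\le1$ there is $v_h\in K^h$ with*

$$\|v_h\|\le(1+\gamma)\|v\|,\qquad\|v-v_h\|_{-2}\le C\gamma^{-1}h_U^2\|v\| .$$

*Proof.* Equip $W_0$ with the Hilbert norm $\|D^2\cdot\|$, and let $C$ be the constant in (4.7). In the dual space consider

$$\mathcal C=\{v_h\in K^h:\|v_h\|\le(1+\gamma)\|v\|\}+\{g\in W_0^*:\|g\|_{-2}\le C\gamma^{-1}h_U^2\|v\|\}.$$

This set is convex, and it is closed because the first summand is compact. Its support function at $z\in W_0$ equals

$$\|v\|\big((1+\gamma)\|(\pi_hz)^+\|+C\gamma^{-1}h_U^2\|D^2z\|\big).$$

By (4.7) this is at least $\|v\|\|z^+\|\ge(v,z)$. The separation theorem gives $v\in\mathcal C$. □

*Proof of Theorem 6.1.* Put $y^\dagger=y(u^\dagger)$ and $\varepsilon=\sqrt\alpha$. The coefficients with state $y^\dagger$ form the closed convex set $\{v\in K:vy^\dagger=f-Ly^\dagger\}$. We may replace $u^\dagger$ by its element of least norm.

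Compare $u$ with $u^\dagger$, and $u_h$ with the function that Lemma 6.1 provides for $v=u^\dagger$. By (2.4) and (3.2), for every $\gamma\in(0,1]$,

$$\begin{aligned}
\alpha^{-1}\|y-y_d\|^2+\|u\|^2&\le\alpha^{-1}\delta^2+\|u^\dagger\|^2,\\
\alpha^{-1}\|y_h-y_d\|^2+\|u_h\|^2&\le\alpha^{-1}(\delta+CH/\gamma)^2+(1+\gamma)^2\|u^\dagger\|^2 .
\end{aligned}\tag{6.3}$$

If $H>\varepsilon$, take $\gamma=1$. Both residuals are then at most $CH$, and hence so are $\|p\|$ and $\|p_h\|$. This proves (6.1) in that case.

Now let $H\le\varepsilon$. Then (6.3) gives (5.1), with $R$ determined by bounds for $\|f\|$ and $\|u^\dagger\|$. If $f,y_d\ge0$, Theorem 5.1 completes the proof with $\kappa_0=1$.

For general data, we claim that (A) holds whenever $\alpha$, $\delta/\varepsilon$ and $H/\varepsilon$ are at most a suitable $\kappa_0$. We adapt the usual convergence argument for Tikhonov regularization [7]. If the claim is false, then (A) fails along a sequence of problems and meshes for which these three quantities tend to zero.

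Pass to a subsequence with $u_h\rightharpoonup v\in K$. The states $y(u_h)$ are bounded in $H^2$, and they tend to $y^\dagger$ in $L^2$ by (3.2) and (6.3). They therefore converge uniformly, and weakly in $H^2$. Passing to the limit in the state equation gives $y(v)=y^\dagger$. Hence $\liminf\|u_h\|\ge\|u^\dagger\|$, and (6.3) implies

$$\limsup\alpha^{-1}\|y_h-y_d\|^2\le\big((1+\gamma)^2-1\big)\|u^\dagger\|^2\qquad\forall\gamma\in(0,1].$$

Thus $\|y_h-y_d\|/\varepsilon\to0$. The same argument gives $\|y-y_d\|/\varepsilon\to0$ along a further subsequence. This contradicts the failure of (A) and proves the claim.

Theorem 5.1 now gives (6.1) and (6.2) for $H\le\kappa_0\varepsilon$. For $\kappa_0\varepsilon<H\le\varepsilon$ they follow from Lemma 5.1. □

### 6.2. Nonnegative data with fixed $\alpha$

For nonnegative data, (1.1) holds however far $y_d$ is from an attainable state.

**Theorem 6.2.** *Let $f,y_d\ge0$ and $\alpha>0$. Then (2.3) has exactly one solution, and every solution of (3.1), on any pair of meshes as in Section 3, satisfies (1.1). The constant depends on the data only through $\alpha$, $\|f\|$ and $\|y_d\|$.*

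*Proof.* Every solution of (3.1) satisfies

$$\|y_h\|_1+\|p_h\|_1\le C(\|f\|+\|y_d\|),\qquad\alpha\|u_h\|\le\|y_h\|_{L^4}\|p_h\|_{L^4}.$$

The same bounds hold for every solution of (2.3). Hence (5.1) holds with $R$ determined by $\alpha$, $\|f\|$ and $\|y_d\|$, and Theorem 5.1 gives (1.1). Any two solutions of (2.3) are then within $CH$ of the same discrete triple $(y_h,p_h,\hat u_h)$. Letting $H\to0$ shows that they coincide. □

### 6.3. Sharpness of the control estimate

Let $\Omega=(0,1)^2$, $A=I$ and $f=1$. For $n$ divisible by four, obtain $T^h=T_U^h$ by cutting each of $n^2$ equal squares along a diagonal. Then $H=4/n^2$. Fix $u^\dagger\in C_c^\infty(\Omega)$ with $0\le u^\dagger\le1$ and $u^\dagger=1$ on $D=[1/4,3/4]^2$.

**Theorem 6.3.** *In this setting, for each $\kappa_0\in(0,1]$ there are $c,\alpha_1>0$ with the following property. Whenever $\alpha\le\alpha_1$ and $H\le\sqrt\alpha$, there is an observation $y_d\ge0$ with $\|y_d-y(u^\dagger)\|\le\kappa_0\sqrt\alpha$ for which*

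$$\|u-\hat u_h\|\ge c\,\alpha^{-1/2}(h^2+h_U^2).$$

*Proof.* Put $b=\vartheta H/\varepsilon$, where $\vartheta\in(0,1]$ will be chosen small. Define

$$u=u^\dagger\big(1+b\sin(16\pi nx_1)\big),\qquad y=y(u),\qquad p=\alpha u/y,\qquad y_d=y+\Delta p-up .$$

Since $0\le u\le2$, the state $y\ge y(2)$ has a fixed positive lower bound on $\operatorname{supp}u^\dagger$. The function $\Delta y=uy-1$ is uniformly bounded. By interior regularity [11, Theorem 9.11], so is $\nabla y$ on $\operatorname{supp}u^\dagger$. Thus $p\in W$ and

$$\|y_d-y\|_{L^\infty}\le C\alpha\|u\|_{W^{2,\infty}}\le C(\alpha+\vartheta\varepsilon).$$

Two integrations by parts in $x_1$, together with (2.4), give

$$\|y-y(u^\dagger)\|\le Cbn^{-2}\le C\vartheta\varepsilon .$$

Moreover $y_d=y$ outside $\operatorname{supp}u^\dagger$. For small fixed $\vartheta$ and $\alpha_1$ we therefore have $y_d\ge0$ and $\|y_d-y(u^\dagger)\|\le\kappa_0\varepsilon$. By construction $(y,p,u)$ solves (2.3). By Theorem 6.2, $u$ is the global minimizer.

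Each mesh square in $D$ has a corner subsquare of side $1/(2n)$ that lies in one triangle. On a horizontal segment across this subsquare, $\hat u_h$ is the positive part of a quadratic polynomial. It is thus monotone on at least one half of the segment. On that half, $u=1+b\sin(16\pi nx_1)$ runs through two full periods.

The sine function has positive $L^2(0,4\pi)$ distance from the closed set of monotone functions. Scaling, integrating in $x_2$ and summing over the subsquares gives $\|u-\hat u_h\|\ge c'b$ with an absolute $c'>0$. □
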